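\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Cn}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\bf Generating Clean Samples from a Sparse Ising Model with Unknown Misclassification Rates under a Unique Neighbor Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an Ising model on $p$ nodes whose states are misclassified independently, with unknown error rates that differ from node to node. The graph and its weights are also unknown. We show that $O(n+\log(p/\delta))$ observations can be turned into $n$ vectors whose joint law is within total variation distance $\delta$ of an error-free sample. For fixed $\delta\le 1/4$ this order is optimal. We assume that degrees and parameters are bounded, that edge weights are bounded away from zero, and that the two error rates at a node sum to at most a constant below one. Nodes with unknown rates must have degree at least three and satisfy a unique neighbor condition. This allows every rate to be unknown on large periodic lattices and on typical random regular graphs of degree at least three. Neither the interactions nor the errors need to be weak. If the unknown rates are bounded away from zero, we can also generate a validation sample of true and misclassified pairs, and the fraction of missing information, which governs the EM algorithm, is bounded away from one uniformly in $p$. The algorithm runs in polynomial time apart from $n$ draws from explicitly given Ising models.
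\end{abstract}

\section{Introduction}

This paper asks how much is lost when network data are misclassified and nobody knows how often. For a broad class of sparse Ising models we show that the loss is a constant factor in the sample size, plus a logarithmic term, for all statistical problems at once.

The Ising model describes dependent binary variables through a graph $G=(V,E)$ on $p$ nodes. With error-free data much is known about it. A sparse graph can be selected from $O(\log p)$ observations \citep{BMS,RWL,VMLC}, and there are methods for other tasks, such as goodness-of-fit testing \citep{DDK}. Their guarantees rely on the Markov property, which misclassification destroys.

\citet{SH} formulated the misclassified Ising model to describe thresholded fMRI signals, and asked whether existing methods remain usable on such data. They extended the guarantee of \citet{RWL} to small error rates. They also proposed an EM update, which needs the rates as input and whose cost is exponential in the number of nearby error-prone nodes. Later work has concentrated on model selection. \citet{GKK} learn the graph efficiently when the rates are known. Unknown rates can make the graph unidentifiable \citep{BMS}. For trees, \citet{KSC} determine exactly what can still be learned.

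A full answer to the question of Sinclair and Hooker would be a way to convert misclassified data into error-free data, after which any method could be used unchanged. This is a comparison of experiments in the sense of \citet{LeCam}. The closest results that we know are the reductions of \citet{LBP} between location models with known noise, and sample amplification \citep{AGHSV}, which produces new observations from clean ones without learning their law.

In this paper we construct such a conversion without knowing the rates. It applies to models with bounded degree, bounded parameters, edge weights bounded below and uniformly informative observations, under a unique neighbor condition on the nodes whose rates are unknown. It uses $N=O(n+\log p)$ observations to produce $n$. The obvious approach, estimating the parameters and simulating from the fit, is far too inaccurate for this. Errors of order $N^{-1/2}$ in each of order $p$ parameters add up to a divergence of order $np/N$, and here $p$ may be exponentially larger than $N$. The estimation error in the weights and in the rates has to be cancelled exactly. We do this by extracting from the data mutually independent coins whose biases are exact multiples of those errors.

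Section \ref{sec:model} defines the model and states the guarantees. Section \ref{sec:alg} describes the algorithm, and credits the ideas on which each step builds. Section \ref{sec:ex} gives networks that satisfy our graph condition. The remaining proofs are in the appendices.

\section{Misclassification at Unknown Rates and Theoretical Guarantees}\label{sec:model}

\subsection{Ising Model}

Write $x_S=\prod_{s\in S}x_s$ when a monomial is meant. As the argument of a function or in a conditioning event, $x_S$ denotes the subvector. The true state $X\in\{-1,1\}^V$ has law
\[
P_\theta(x)\propto\exp\Big\{\sum_{s\in V}\theta_sx_s+\sum_{\{s,t\}\in E}\theta_{st}x_sx_t\Big\}.
\]
We put $\theta_{st}=0$ for non-edges. Let $\Nb(s)$ be the set of neighbors of $s$, and let $\Nb[s]=\Nb(s)\cup\{s\}$ and $\Nb[A]=\bigcup_{s\in A}\Nb[s]$. Given the other nodes, $X_s$ has mean $\tanh\ell_s(X)$, where $\ell_s(x)=\theta_s+\sum_t\theta_{st}x_t$.

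\subsection{Misclassified Ising Model}

We observe $Y\in\{-1,1\}^V$. Its coordinates are independent given $X$, and $P(Y_s\ne X_s\mid X)=\gamma_s^{\pm}$ when $X_s=\pm1$. Thresholding conditionally independent signals of unknown distribution gives a model of this form. We have
\[
\E[Y_s\mid X]=b_s+a_sX_s,\qquad a_s=1-\gamma_s^+-\gamma_s^-,\qquad b_s=\gamma_s^--\gamma_s^+ .
\]
Adapting the terminology of \citet{SH}, we are given a set $\Cn\subseteq V$ of \emph{candidate nodes}. The rates are unknown on $\Cn$ and known elsewhere. The main case is $\Cn=V$.

Regard a function $f$ on $\{-1,1\}$ as an affine function, and set $(T_sf)(x)=f(b_s+a_sx)$ and $T_A=\bigotimes_{s\in A}T_s$. Then $\E[f(Y_A)\mid X]=(T_Af)(X_A)$. When $a_s>0$ the operator $T_s$ is invertible, and for $z=\pm1$ the function
\[
\chi_s^z(y)=\tfrac12\big(1+z(y-b_s)/a_s\big)
\]
satisfies $(T_s\chi_s^z)(x)=\mathbf 1\{x=z\}$.

\subsection{Assumptions}

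Fix $d\ge3$, $0<\theta_{\min}\le\theta_{\max}$ and $0<a_{\min}\le1$.

\medskip\noindent\emph{(A1) Weight Condition.} Every node has $|\theta_s|\le\theta_{\max}$, and every edge has $\theta_{\min}\le|\theta_{st}|\le\theta_{\max}$.

\medskip\noindent\emph{(A2) Unique Neighbor Condition.} All degrees are at most $d$, and candidate nodes have degree at least $3$. For every $s\in V$ and every nonempty $A\subseteq\Cn\setminus\{s\}$ with $|A|\le d$, some node outside $A\cup\Nb[s]$ has exactly one neighbor in $A$.

\medskip\noindent\emph{(A3) Misclassification Condition.} Every node has $a_s\ge a_{\min}$.

\medskip
Some condition on the graph is needed. For an isolated edge with no fields and symmetric errors, the law of $Y$ depends only on $a_1a_2\tanh\theta_{12}$. Section \ref{sec:ex} verifies (A2) with $\Cn=V$ for periodic lattices and random regular graphs. Unless we say otherwise, constants depend only on $(d,\theta_{\min},\theta_{\max},a_{\min})$.

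\subsection{Theoretical Guarantees}

The algorithm receives these four bounds, the set $\Cn$, the rates outside $\Cn$, and $N$ independent copies of $Y$. We say that it \emph{generates} a sample \emph{with error $\delta$} if the joint law of its output is within total variation distance $\delta$ of the law of that sample.

\begin{theorem}[Restoration]\label{thm:main}
There are a constant $C$ and a randomized algorithm with the following properties. Let $p\ge2$, $n\ge1$, $0<\delta<1/2$ and
\[
N\ge C\big(n+\log(p/\delta)\big).
\]
For every model satisfying (A1)--(A3), the algorithm generates with error $\delta$:
\begin{itemize}
\item[(a)] $n$ independent copies of $X$;
\item[(b)] $n$ independent copies of the pair $(X,Y)$, provided that $\gamma_s^\pm\ge\gamma_{\min}>0$ on $\Cn$, in which case $C$ and the algorithm also depend on $\gamma_{\min}$;
\item[(c)] $n$ independent observations from the misclassified model with the same $\theta$ and with all rates equal to the known number $\frac12-\frac18a_{\min}$.
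\end{itemize}
Part (c) takes expected time $Np^{O(d^2)}$ in real arithmetic. Parts (a) and (b) require, in addition, $n$ draws from explicitly given Ising models on $G$.
\end{theorem}

Thus any estimator, test or confidence set designed for $n$ error-free observations can be applied to the output, and each of its error probabilities changes by at most $\delta$. By (b), the same holds for procedures that require a gold standard validation study. The output is a new sample. It is not a reconstruction of the states behind the observed vectors.

\begin{corollary}\label{cor:time}
Under their respective assumptions, parts (a) and (b) can be carried out in expected polynomial time in either of two cases:
\begin{itemize}
\item[(i)] the model is known to have no fields and positive edge weights, with $\theta_{\max}$ arbitrary;
\item[(ii)] $d\tanh\theta_{\max}<1$.
\end{itemize}
\end{corollary}

For a fixed graph, let $I_{\rm obs}$ and $I_{\rm com}$ be the Fisher information matrices of $Y$ and of $(X,Y)$ for the parameter $(\theta,(\gamma^\pm_s)_{s\in\Cn})$. The fraction of missing information is $I-I_{\rm com}^{-1}I_{\rm obs}$. It is the Jacobian at the truth of the population EM map for the full likelihood \citep{DLR}.

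\begin{corollary}\label{cor:em}
At every interior point of the parameter range of Theorem \ref{thm:main}(b), we have $I_{\rm obs}\succeq I_{\rm com}/(4C)$. Hence the eigenvalues of the EM Jacobian lie in $[0,1-1/(4C)]$, whatever the value of $p$.
\end{corollary}

Both terms in the sample size are necessary.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $a_{\min}<1$. There are constants $c>0$ and $h\in\mathbb N$ such that the following holds for every large multiple $p$ of $h$, with $\Cn=V$. Any algorithm that generates $n$ independent copies of $X$ with error $1/4$, for all models satisfying (A1)--(A3), uses $N\ge c(n+\log p)$ observations.
\end{theorem}

Theorem \ref{thm:main} and its corollaries are proved in Appendix \ref{app:main}, and Theorem \ref{thm:lower} in Appendix \ref{app:lower}.

\section{Algorithm for Restoring the Sample}\label{sec:alg}

We split the observations into three parts. The first gives a rough fit. The second is turned into coins that carry the error of this fit. The third consists of $n$ observations, each of which is transformed into one output. A \emph{sign} is a random variable with values in $\{-1,1\}$.

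\subsection{Obtaining a Pilot Fit}\label{sec:pilot}

A \emph{trial} $\omega$ at node $s$ consists of a set $U\subseteq V\setminus\{s\}$ with $|U|\le d$, a field $\theta'_s$, edge weights $(\theta'_{su})_{u\in U}$, and rates for the nodes of $U\cup\{s\}$. These must obey (A1) and (A3) and agree with the known rates. Primes denote objects computed from the trial. For $S\subseteq V\setminus\{s\}$ define
\begin{equation}\label{eq:R}
R(\omega,S)=\E\Big[\chi_s'^{+}(Y_s)Y_S-\chi_s'^{-}(Y_s)\,(\mathcal E y_S)(Y)\Big],\qquad
\mathcal E=e^{2\theta'_s}\bigotimes_{u\in U}T_u'^{-1}e^{2\theta'_{su}x_u}T_u' .
\end{equation}
A function placed between operators acts by multiplication.

For the true trial, $R$ vanishes for every $S$, because the conditional odds of $X_s=1$ are $e^{2\ell_s(X)}$. This is a form of the interaction screening identity \citep{VMLC}, corrected for noise as in \citet{GKK}. We show in Appendix \ref{app:pilot} that under (A2) no other trial solves these equations, even though the rates are free. Minimizing an empirical version of $\max_S|R|$ gives the following.

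\begin{lemma}\label{lem:pilot}
For every $\eta>0$ there is $C_\eta$ such that, from $C_\eta\log(p/\delta)$ observations, we can compute a fit that is \emph{$\eta$-accurate} with probability at least $1-\delta/3$. This means that it has graph $G$, obeys (A1) and (A3), agrees with the known rates, and has all of $\hat\theta,\hat a,\hat b$ within $\eta$ of the truth in each coordinate. The time is $p^{O(d^2)}$ per observation.
\end{lemma}

We will only need a constant $\eta$. For the rest of this section we condition on an $\eta$-accurate fit, and hats denote objects computed from it.

\subsection{Obtaining Coins for the Error of the Fit}

Equations \eqref{eq:R} are nonlinear, so we pass to parameters that satisfy linear equations. For a node $s$ put $\Nb_1=\Nb(s)\cap\Cn$ and $\Nb_0=\Nb(s)\setminus\Cn$. For $\xi\in\{-1,1\}^{\Nb_0}$ define
\[
\phi_{s,\xi}(x_{\Nb_1})=b_s+a_s\tanh\ell_s(x_{\Nb_1},\xi),\qquad
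M_{s,\xi}=T_{\Nb_1}^{-1}\,\phi_{s,\xi}\,T_{\Nb_1}.
\]
We write this operator as a matrix by $M_{s,\xi}\,y_S=\sum_{S'}M_{s,\xi}(S',S)\,y_{S'}$. Let $z=(z_i)_{i\in\mathcal I}$ list the entries of all these matrices. There are at most $4^d$ entries for each node.

The eigenvectors of $M_{s,\xi}$ carry the rates and its eigenvalues carry the weights. This is the mechanism used by \citet{Hu} to identify a misclassified regressor from an instrument.

\begin{lemma}\label{lem:analytic}
For each $s$, the numbers $a_s$, $1/a_s$, $b_s$, $\theta_s$ and $(\theta_{st})_{t\in\Nb(s)}$ are explicit functions of the matrices at $s$ and at one neighbor of $s$ (if it has any). These functions depend only on $G$, $\Cn$ and the known rates. On a complex polydisc of constant radius around $\hat z$, they are holomorphic, bounded by a constant, and real at real points. At $\hat z$ they return the fitted values.
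\end{lemma}

The next lemma is the central step.

\begin{lemma}\label{lem:coins}
For every $K\ge1$ there are $\eta>0$ and $C_K$ such that the following holds for an $\eta$-accurate fit. From a constant number of independent infinite streams of observations, we can generate for each $i\in\mathcal I$ an infinite sequence of signs, called coins, with mean exactly
\[
m_i=K(z_i-\hat z_i)\in[-\tfrac16,\tfrac16].
\]
All the coins are mutually independent. For every $L$, with probability at least $1-\delta/3$, the first $L$ coins of all the sequences use only the first $C_K(L+\log(p/\delta))$ observations of each stream.
\end{lemma}

Each observation contributes to coins all over the graph, although distant coordinates of $Y$ may be strongly dependent. Independence holds because the law of a coin does not change when we condition on the true states outside a small neighborhood. Lemmas \ref{lem:analytic} and \ref{lem:coins} are proved in Appendix \ref{app:coins}.

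The coins let us toss signs whose means depend on the unknown parameters. This uses the power series construction from the theory of Bernoulli factories \citep{KO,NP}. Related corrections of an approximate value appear in \citet{PLN} and \citet{PMS}.

\begin{lemma}\label{lem:series}
Let $F$ be a function of $D$ coordinates of $z$ that is holomorphic on the polydisc of radius $r$ around $\hat z$ and real at real points. Suppose that $|F|\le H$ there, with $H\ge1$, and that $|F(\hat z)|\le1-\zeta$, with $0<\zeta<1$. If $K\ge 2DH/(r\zeta)$, then a sign with mean $F(z)$ can be generated from $J$ unused coins. The number $J$ is chosen before the coins are read, and $P(J=j)\le2^{-j}$ for $j\ge1$.
\end{lemma}

\begin{proof}
The point $z$ lies in the polydisc, so $F(z)=\sum_\alpha c_\alpha m^\alpha$ with real coefficients. Cauchy's estimate gives $\sum_{|\alpha|=j}|c_\alpha|\le H(D/(Kr))^j\le\zeta2^{-j}$ for $j\ge1$.

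With probability $1-\zeta$, output a sign with mean $F(\hat z)/(1-\zeta)$. Otherwise choose $j\ge1$ with probability $2^{-j}$, and then choose $\alpha$ of degree $j$ with probability $2^j|c_\alpha|/\zeta$. Output $\sign(c_\alpha)$ times the product of $\alpha_i$ coins from each sequence $i$. If no $\alpha$ is chosen, output a fair sign. The mean is $\sum_\alpha c_\alpha m^\alpha$.
\end{proof}

\subsection{Calibration Step}\label{sec:cal}

Take an observation $Y$ from the third part of the data, and let $X$ be its true state. Put $a_0=a_{\min}/4$. At each node, use Lemma \ref{lem:series} to generate a sign $Y^\circ_s$ with conditional mean
\begin{equation}\label{eq:F1}
a_0(Y_s-b_s)/a_s .
\end{equation}
At the fitted values this has modulus at most $1/2$. Given $X$, the signs $Y_s^\circ$ are independent with means $a_0X_s$. The unknown rates have now been replaced by a known one.

Next we split $Y_s^\circ$ into $d+1$ weaker copies, as in the cloning reduction of \citet{BBH}. Fix $0<\beta\le\tanh(\artanh(a_0)/(d+1))$. For $v\in\{-1,1\}^{d+1}$ put $q_\pm(v)=\prod_j(1\pm\beta v_j)/2$, and draw $v$ with probability
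\[
\frac{q_+(v)+q_-(v)}2+\frac{Y_s^\circ}{a_0}\cdot\frac{q_+(v)-q_-(v)}2 .
\]
These numbers sum to one. They are nonnegative because $|q_+-q_-|/(q_++q_-)\le\tanh((d+1)\artanh\beta)\le a_0$. Given $X$, the vector $v$ has law $q_{X_s}$, so its coordinates are independent with mean $\beta X_s$.

Call each singleton and each edge a \emph{term}. Assign a different copy at $s$ to each term that contains $s$, and let $W_e$ be the product of the copies assigned to the term $e$. Given $X$, the $W_e$ are independent with means $\beta^{|e|}X_e$.

\subsection{Sampling Step}\label{sec:samp}

We now build auxiliary signs $\sigma_e$ such that the conditional law of $X$ given $\sigma$ does not involve $\theta$. The construction is in the spirit of the coupling of \citet{ES} and the linear tilts of \citet{CE}.

Put $\epsilon=\beta^2/2$, $\lambda=\artanh\epsilon$ and $\Delta_e=\theta_e-\hat\theta_e$. With $w_e=W_e/\beta^{|e|}$, use Lemma \ref{lem:series} to generate a sign $\sigma_e$ with conditional mean
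\begin{equation}\label{eq:F2}
\epsilon w_e+(\epsilon^{-1}-\epsilon)\big(\sinh\Delta_e\cosh\Delta_e-w_e\sinh^2\Delta_e\big).
\end{equation}
At the fitted values $\Delta_e=0$, and this has modulus at most $1/2$.

Given $X=x$, the $\sigma_e$ are independent, and their means are obtained by replacing $w_e$ with $x_e$ in \eqref{eq:F2}. With $\tau_e=\tanh\Delta_e$, that mean equals $(\tau_e/\epsilon+\epsilon x_e)/(1+\tau_ex_e)$. Equivalently,
\[
P(\sigma\mid x)=\prod_e\frac{(1+\sigma_e\tau_e/\epsilon)(1+\epsilon\sigma_ex_e)}{2(1+\tau_ex_e)} .
\]
As functions of $x$, we have $1+\tau_ex_e\propto e^{\Delta_ex_e}$ and $1+\epsilon\sigma_ex_e\propto e^{\lambda\sigma_ex_e}$. Bayes' rule therefore gives
\begin{equation}\label{eq:post}
P(x\mid\sigma)=P_{\hat\theta+\lambda\sigma}(x).
\end{equation}
We draw $X^*$ from this known Ising model. Averaging \eqref{eq:post} over $\sigma$ shows that $X^*$ has law exactly $P_\theta$.

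For a validation pair, we also generate independent signs $Y_s^*$ with conditional means
\begin{equation}\label{eq:F3}
b_s+a_sX_s^* .
\end{equation}
We do this directly outside $\Cn$, and by Lemma \ref{lem:series} on $\Cn$.

\section{Example Networks}\label{sec:ex}

\subsection{Lattices}

Let $\mathcal S\subset\mathbb Z^k\setminus\{0\}$ be symmetric with $3\le|\mathcal S|\le d$, and join two points when their difference lies in $\mathcal S$. This covers the usual pixel and voxel neighborhoods, including those with triangles. Let $V$ be any finite region, and let $\Cn$ be its set of interior points, meaning those $u$ with $u+\mathcal S\subseteq V$. Then (A2) holds.

To see this, translate so that $s=0$. Choose a linear functional $f$ that is injective on $\mathbb Z^k$ and has $\max_Af>0$. Let $u$ and $e$ maximize $f$ over $A$ and $\mathcal S$, and put $w=u+e$. Since $f(w)$ exceeds both $f(u)$ and $f(e)>0$, the node $w$ lies outside $A\cup\Nb[0]$. If $w=u'+e'$ with $u'\in A$ and $e'\in\mathcal S$, maximality forces $u'=u$.

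On a torus whose sides are long enough in terms of $\mathcal S$ and $d$, condition (A2) holds with $\Cn=V$. The set $A\cup\{s\}$ has at most $d+1$ points, so it leaves a long gap in each coordinate. Cutting the torus along these gaps reduces the claim to the one above.

\subsection{Networks with Few Short Cycles}

Suppose that degrees are at most $d$, and that every connected subgraph on at most $(d+1)^2$ nodes has at most one cycle. Then (A2) holds when $\Cn$ is the set of all nodes of degree at least $3$. The hypothesis is satisfied by graphs of girth above $(d+1)^2$. It is also satisfied by a random $d$-regular graph with probability tending to one \citep{Wormald}.

Suppose that (A2) fails for $(s,A)$. Form a subgraph from the edges meeting $A$, together with the edges from $s$ to those nodes of $\Nb(s)\setminus A$ that have a neighbor in $A$. It has at most $(d+1)^2$ nodes. In this subgraph, nodes of $A$ have degree at least $3$, and all other nodes except $s$ have degree at least $2$.

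In any component, the sum of $(\text{degree}-2)$ is at most zero. So the component contains exactly one node $u\in A$, and it contains $s$ with degree one. Every neighbor of $u$ then has exactly one neighbor in $A$, and so lies in $\Nb[s]$. Each such neighbor contributes an edge at $s$. Thus $s$ has degree at least $3$ in the subgraph, a contradiction.

\section{Conclusion}

Under (A1)--(A3), misclassified data with unknown rates are worth a constant fraction of the same amount of error-free data, once the sample size is a large multiple of $\log p$. If the unknown rates are bounded away from zero, they are worth a constant fraction of a complete validation study. The dependence in the network supplies the information that a gold standard would otherwise provide.

The result has limits. The constant $C$ comes partly from compactness and is large, so the algorithm is not a practical procedure as it stands. We do not know whether the sampling step can be made efficient in general. Condition (A2) is sufficient, and we do not claim that it is necessary. Errors that are dependent across nodes, a problem raised by \citet{SH}, are not covered.

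\begin{appendices}

\section{Proof of Lemma \ref{lem:pilot}}\label{app:pilot}

Each state has conditional probability at least $c_0=(1+e^{2(d+1)\theta_{\max}})^{-1}$ given all the others. Hence a configuration of $j$ nodes has probability at least $c_0^j$, given the states of any other nodes. We use this in this appendix and the next.

\subsection{The Trial Equations Have One Solution}

Fix a trial $\omega$ at $s$, and put $B=U\cup\{s\}$ and $\Lambda=\Nb[B]$. Then $|\Lambda|\le(d+1)^2$. The law of $X_\Lambda$ is $\pi(x_{\Lambda\setminus B})P_\theta(x_B\mid x_{\Lambda\setminus B})$, where $\pi\ge c_0^{(d+1)^2}$.

\begin{lemma}\label{lem:ident}
If $R(\omega,S)=0$ for all $S\subseteq\Lambda\setminus\{s\}$, then $U=\Nb(s)$ and all the trial parameters are correct. This remains true if $\pi$ is replaced by any positive probability vector.
\end{lemma}

\begin{proof}
\emph{Step 1: rewriting the equations.} Put $\alpha^\pm=T_s\chi_s'^{\pm}$. Then
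\begin{equation}\label{eq:alpha}
\alpha^++\alpha^-=1,\qquad \alpha^+(1)-\alpha^+(-1)=a_s/a'_s>0 .
\end{equation}
Let $F^\pm=\sum_{v=\pm1}\alpha^\pm(v)e^{v\ell_s}$. Let $q$ be the product of $e^{\theta_ex_e}$ over the terms $e$ that meet $U$ and do not contain $s$. For $u\in U$ put $L_u=T_uT_u'^{-1}$. Let $D_u$ be the transpose of $L_ue^{2\theta'_{su}x_u}L_u^{-1}$ in the basis of indicator functions. Its eigenvalues $e^{\pm2\theta'_{su}}$ are positive and distinct.

Condition on $X$ in \eqref{eq:R} and sum over $x_s$. The functions $T_{\Lambda\setminus\{s\}}\,y_S$ span all functions of $x_{\Lambda\setminus\{s\}}$. The hypothesis is therefore equivalent to
\begin{equation}\label{eq:key}
F^+q=e^{2\theta'_s}\Big(\bigotimes_{u\in U}D_u\Big)(F^-q).
\end{equation}
Here we have cancelled a positive function of $x_{\Lambda\setminus B}$, which contains $\pi$ and commutes with every $D_u$.

\emph{Step 2: every $D_u$ is diagonal.} Let $A$ be the set of $u\in U$ for which $D_u$ is not diagonal. Since $L_u=I$ outside $\Cn$, we have $A\subseteq\Cn$. Suppose that $A\neq\emptyset$. By (A2), some $w\notin A\cup\Nb[s]$ has exactly one neighbor $u$ in $A$.

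The factors of $q$ that do not meet $A$ commute with $\bigotimes_{t\in U} D_t$, so they cancel from \eqref{eq:key}. Write the product of the remaining factors as $e^{\theta_{uw}x_ux_w}q_1$. Neither $q_1$ nor $F^\pm$ depends on $x_w$.

Let $H$ be multiplication by $e^{\theta_{uw}x_u}$, and let $D'=\bigotimes_{t\in U\setminus\{u,w\}}D_t$. Setting $x_w=v$ in \eqref{eq:key} gives
\[
F^+q_1=\kappa_v\,\big(H^{-v}D_uH^{v}\otimes D'\big)(F^-q_1),\qquad v=\pm1 .
\]
The constant $\kappa_v>0$ is $e^{2\theta'_s}$, multiplied by a diagonal entry of $D_w$ if $w\in U$. Subtract the two equations and invert $D'$. We find that the matrix
\[
\Xi=\kappa_{1}H^{-1}D_uH-\kappa_{-1}HD_uH^{-1},
\]
acting on the variable $x_u$, annihilates $F^-q_1$.

This matrix is not zero. If it were, taking traces would give $\kappa_1=\kappa_{-1}$. Then $D_u$ would commute with $H^2$, which is diagonal with distinct entries, and $D_u$ would be diagonal.

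Let $(c_1,c_{-1})$ be a nonzero row of $\Xi$. The function $q_1$ equals $e^{x_uk}$ times a positive function that does not depend on $x_u$, where
\[
k=\theta_u+\sum_{t\in\Nb(u)\setminus\{s,w\}}\theta_{ut}x_t .
\]
Write $\ell_s=\theta_{su}x_u+\ell^0$. Then
\begin{equation}\label{eq:two}
\sum_{v=\pm1}\alpha^-(v)\,e^{v\ell^0}G_v=0,\qquad
G_v=c_1e^{k+v\theta_{su}}+c_{-1}e^{-k-v\theta_{su}} .
\end{equation}
Since $u$ has degree at least $3$, the function $k$ is not constant. So neither $G_1$ nor $G_{-1}$ vanishes identically.

If $s\notin\Cn$, then $\alpha^-(1)=0$ and $\alpha^-(-1)=1$, which contradicts \eqref{eq:two}. If $s\in\Cn$, apply (A2) at the node $u$ to the set $\{s\}$. This gives $t\in\Nb(s)\setminus\Nb[u]$. The functions $G_v$ do not depend on $x_t$, and the functions $e^{\pm\theta_{st}x_t}$ are linearly independent. So the two summands in \eqref{eq:two} vanish separately. Then $\alpha^-\equiv0$, which contradicts \eqref{eq:alpha}. Hence $A=\emptyset$.

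\emph{Step 3: the rates on $U$.} Each $D_u$ is diagonal with distinct eigenvalues. So $L_u$ maps the two indicator functions to multiples of the two indicator functions, in some order. Since $L_u1=1$, this gives $L_ux=\pm x$. But $L_ux=(b_u-b_u'+a_ux)/a_u'$, so $(a_u',b_u')=(a_u,b_u)$. Now \eqref{eq:key} reads
\begin{equation}\label{eq:mob}
F^+=e^{2\ell'}F^-,\qquad \ell'=\theta'_s+\sum_{u\in U}\theta'_{su}x_u .
\end{equation}

\emph{Step 4: the rates at $s$.} Suppose that $s\in\Cn$. Write
\[
(\alpha_1,\alpha_2,\alpha_3,\alpha_4)=\big(\alpha^+(1),\alpha^+(-1),\alpha^-(1),\alpha^-(-1)\big).
\]
By \eqref{eq:alpha}, $\alpha_1\alpha_4-\alpha_2\alpha_3=\alpha_1-\alpha_2>0$. Thus $F^+$ and $F^-$ have no common zero, and \eqref{eq:mob} says that
\[
e^{2\ell'}=\Phi(e^{2\ell_s}),\qquad \Phi(r)=\frac{\alpha_1r+\alpha_2}{\alpha_3r+\alpha_4}.
\]
Take two neighbors $t_1,t_2$ of $s$, and put $\rho_j=e^{4\theta_{st_j}}\neq1$. Let $r$ be a value of $e^{2\ell_s}$ with $x_{t_1}=x_{t_2}=-1$. Since $\ell'$ is affine, $\Phi(r)\Phi(r\rho_1\rho_2)=\Phi(r\rho_1)\Phi(r\rho_2)$. Clearing denominators gives
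\[
r(1-\rho_1)(1-\rho_2)(\alpha_1\alpha_4-\alpha_2\alpha_3)(\alpha_2\alpha_4-\alpha_1\alpha_3\rho_1\rho_2r^2)=0 .
\]
A third neighbor of $s$ supplies two different positive values of $r$. Hence $\alpha_1\alpha_3=\alpha_2\alpha_4=0$. With \eqref{eq:alpha}, this forces $\alpha_1=1$ and $\alpha_2=0$. So $(a'_s,b'_s)=(a_s,b_s)$, which also holds by definition if $s\notin\Cn$.

In both cases $F^\pm=e^{\pm\ell_s}$, and \eqref{eq:mob} gives $\ell'=\ell_s$. The trial edge weights are nonzero, so $U=\Nb(s)$.
\end{proof}

\subsection{Finite Samples}

Consider the data consisting of $\Lambda$, $s$, $U$, $\Cn\cap\Lambda$ and the edges meeting $B$. Up to relabeling, finitely many such configurations occur in graphs satisfying (A2). For each of them, $\max_{S\subseteq\Lambda\setminus\{s\}}|R(\omega,S)|$ is a continuous function of $\pi$, of the local true parameters and of the trial parameters. All of these range over a compact set.

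By Lemma \ref{lem:ident} there is therefore $\kappa=\kappa(\eta)>0$, independent of $p$, with the following property. If $|R(\omega,S)|<\kappa$ for all $S\subseteq V\setminus\{s\}$ with $|S|\le(d+1)^2$, then $U=\Nb(s)$ and the trial parameters are within $\eta$ of the truth.

Each such $R(\omega,S)$ is a combination of a bounded number of moments of $Y$ of order at most $(d+2)^2$. The coefficients are bounded and Lipschitz in the trial parameters. By Hoeffding's inequality and a union bound over these moments, $C_\eta\log(p/\delta)$ observations estimate every $R(\omega,S)$ to within $\kappa/8$, with probability at least $1-\delta/3$.

For each $U$, take a net of trials of constant size, fine enough that moving to the nearest net point changes $R$ by at most $\kappa/8$. Minimize the empirical value of $\max_{|S|\le(d+1)^2}|R|$ over all $U$ and all net points. The minimum is at most $\kappa/4$, so the minimizer has $|R|\le3\kappa/8$ for all these $S$.

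Do this at every node $s$. Take the neighborhood, field and rates of $s$ from its own minimizer, and take each edge weight from either endpoint. There are $p^{O(d^2)}$ triples $(s,U,S)$ to examine. \qed

\section{Proofs of Lemmas \ref{lem:analytic} and \ref{lem:coins}}\label{app:coins}

\subsection{Proof of Lemma \ref{lem:analytic}}

In the basis $(1,y)$, the operator $Z_u=T_u^{-1}x_uT_u$ has matrix
\[
Z_u=\frac1{a_u}\begin{pmatrix}-b_u&a_u^2-b_u^2\\ 1&b_u\end{pmatrix},
\]
whose trace is zero. Expand $\phi_{s,\xi}=\sum_S\phi^Sx_S$. Then $M_{s,\xi}=\sum_S\phi^S\bigotimes_{u\in S}Z_u$.

Fix $u\in\Nb_1$ and take the partial trace of $M_{s,\xi}$ over the other tensor factors. The result is the $2\times2$ matrix
\[
(\mu_{jk})_{j,k\in\{0,1\}}=2^{|\Nb_1|-1}\big(\phi^\emptyset I+\phi^{\{u\}}Z_u\big).
\]
Changing $x_u$ from $-1$ to $1$ always changes $\phi_{s,\xi}$ strictly in the direction of $\theta_{su}$, so $\phi^{\{u\}}\ne0$. Hence $\mu_{10}\ne0$ and
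\[
b_u=\frac{\mu_{11}-\mu_{00}}{2\mu_{10}},\qquad a_u=\sqrt{b_u^2+\mu_{01}/\mu_{10}} .
\]
Using one fixed $\xi$, this gives the rates of all candidate neighbors of $s$. If $s\in\Cn$, its own rates are obtained in the same way from a matrix at one of its neighbors. Finally,
\[
\phi_{s,\xi}=T_{\Nb_1}M_{s,\xi}1,\qquad \ell_s(\cdot,\xi)=\artanh\big((\phi_{s,\xi}-b_s)/a_s\big),
\]
and $\theta_s$ and $\theta_{st}$ are the coefficients of $1$ and $x_t$ in $\ell_s$.

For any model obeying (A1) and (A3), these formulas divide only by nonzero numbers, take square roots only of positive numbers, and apply $\artanh$ only on $(-1,1)$. There are finitely many forms of the formulas. Their arguments, including the known rates, range over a compact set. They are therefore holomorphic and bounded on a complex neighborhood of constant radius of this set, and real at its real points. The fit is one of these models. \qed

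\subsection{A Ratio Identity for Every Boundary Condition}

Fix $s$ and $\xi$, and put $M=M_{s,\xi}$ and $J=2^{|\Nb_1|}$. Let
\[
\Lambda_s=\Nb[\Nb_1\cup\{s\}],\qquad O=\Lambda_s\setminus(\Nb_1\cup\{s\}).
\]
Then $\Nb_0\subseteq O$, and $\Lambda_s$ lies within distance $2$ of $s$. A \emph{block} is a random vector whose law is that of $Y_{\Lambda_s}$ given some value of $X_{V\setminus\Lambda_s}$.

\begin{lemma}\label{lem:ratio}
Suppose that $\eta$ is below a suitable constant. For each entry $(S',S)$ there are statistics $P$ and $Q$ of $J$ blocks, computable from the fit and bounded by a constant, such that
\[
\E P=M(S',S)\,\E Q,\qquad \E Q\ge c>0 .
\]
Here $c$ is a constant, and this holds for any $J$ independent blocks, even if their conditioning values differ.
\end{lemma}

\begin{proof}
For $w\in\{-1,1\}^O$ with $w_{\Nb_0}=\xi$, and for $A\subseteq\Nb_1$, put $\Gamma(w,A)=\E[Y_A\mid X_O=w]$. We first show that $\Gamma$ has rank $J$.

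Let $O'=O\setminus\Nb_0$. The law of $X_{\Nb_1}$ given $X_O=w$ is proportional to
\[
r(x)\exp\Big\{\sum_{u\in\Nb_1,\,t\in O'}\theta_{ut}x_uw_t\Big\},
\]
where $r>0$ does not depend on $w_{O'}$. Since $T_{\Nb_1}$ is invertible, it suffices to prove the following for every $A\subseteq\Nb_1$:
\[
\sum_{x\in\{-1,1\}^A}g(x)\exp\Big\{\sum_{u\in A,\,t\in O'}\theta_{ut}x_uw_t\Big\}=0\ \text{ for all }w_{O'}
\quad\Longrightarrow\quad g=0 .
\]
This is trivial for $A=\emptyset$. Otherwise (A2) gives $t\in O'$ with exactly one neighbor $u\in A$. The variable $w_t$ enters only through the invertible $2\times2$ matrix $(e^{\theta_{ut}x_uw_t})$. So the parts of the sum with $x_u=1$ and $x_u=-1$ vanish separately. Up to a positive factor, each is a sum of the same form for $A\setminus\{u\}$, and induction proves the claim.

By compactness, some $J\times J$ minor of $\Gamma$ has modulus at least a constant $c_1>0$. The same holds for the matrix $\hat\Gamma$ of the fit. Choose and order rows $w^1,\dots,w^J$ so that $\det(\hat\Gamma(w^j,A))_{j,A}\ge c_1$. When $J=1$ all entries equal $1$, so there is no sign to correct.

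Define $g_j(y_O)=\prod_{t\in O}\hat\chi_t^{\,w_t^j}(y_t)$. From blocks $Y^1,\dots,Y^J$, form the $J\times J$ matrices
\[
\mathbf G(j,A)=g_j(Y^j_O)\,Y^j_A,\qquad \mathbf H(j,A)=g_j(Y^j_O)\,Y_s^j\,Y^j_A .
\]
The fitted rates are exact on $\Nb_0$, so $T_Og_j$ vanishes unless $x_{\Nb_0}=\xi$. Hence, given all true states in block $j$ except the one at $s$, the entry $\mathbf H(j,A)$ has mean
\[
(T_Og_j)\,\phi_{s,\xi}\,(T_{\Nb_1}y_A)=(T_Og_j)\,(T_{\Nb_1}My_A).
\]
It follows that $\E\mathbf H=(\E\mathbf G)M$.

Let $Q=\det\mathbf G$. Let $P$ be the determinant of $\mathbf G$ with its column $S'$ replaced by column $S$ of $\mathbf H$. Different rows are independent, so expectation commutes with both determinants. Cramer's rule gives $\E P=M(S',S)\E Q$.

Finally, $(T_Og_j)(w)=\mathbf 1\{w=w^j\}+O(\eta)$ and $\Gamma=\hat\Gamma+O(\eta)$. By the Markov property,
\[
\E\mathbf G(j,A)=\pi_j\hat\Gamma(w^j,A)+O(\eta),
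\]
where $\pi_j\ge c_0^{|O|}$ is the probability of $X_O=w^j$ in block $j$. Thus $\E Q\ge c_0^{J|O|}c_1-O(\eta)$.
\end{proof}

\subsection{An Exact Coin from a Ratio of Means}

The usual Bernoulli factories take identically distributed coins as input. Our inputs have unknown laws that vary from one to the next. Martingales have been used in factories by \citet{LKPR}, and to extract nearly fair bits from varying sources by \citet{BEG}. We need an exact coin with an unknown bias.

\begin{lemma}\label{lem:factory}
Let $(A_k,Q_k)_{k\ge1}$ be independent pairs with $|A_k|,|Q_k|\le B$. Suppose that $\E Q_k\ge c>0$ and $\E A_k=m\,\E Q_k$ for all $k$, where $|m|\le1/6$. There is a randomized procedure, depending only on $(B,c)$, that reads $\tau$ pairs in order and outputs a sign with mean $m$. Moreover $\E e^{\nu\tau}\le5$ for some $\nu=\nu(B,c)>0$.
\end{lemma}

\begin{proof}
Put $u=(1+3m)/2\in[\frac14,\frac34]$ and $D_k^\pm=(Q_k\pm3A_k)/2$. Then $|D_k^\pm|\le2B$ and
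\[
\E D_k^+=u\,\E Q_k\ge c/4,\qquad \E D_k^-=(1-u)\,\E Q_k\ge c/4 .
\]
We must output $+1$ with probability $f_0=(1+m)/2=(1+u)/3$. Let $\kappa=c/(64B^2)$.

\emph{The procedure.} A round maintains numbers $L^+$, $L^-$ and $R=1-L^+-L^-$, which start at $1/3$. Write $L=\min(L^+,L^-)$. While $R>L/2$, read the next pair and replace $L^\pm$ by $L^\pm+\kappa LD_k^\pm$. Since $c\le B$, each of $L^\pm$ changes by at most $L/32$. So $L^+$, $L^-$ and $R$ stay positive.

When $R\le L/2$, output $\pm1$ with probability $L^\pm-R$. With the remaining probability $3R$, begin a new round. This probability is at most $3/5$, because $1=L^++L^-+R\ge5R$.

\emph{Length of a round.} Let $v=\kappa LD_k^\pm/L^\pm$. Given the past,
\[
\E v\ge\frac{\kappa L}{L^\pm}\cdot\frac c4,\qquad 2v^2\le\frac{\kappa L}{L^\pm}\cdot 8\kappa B^2=\frac{\kappa L}{L^\pm}\cdot\frac c8 .
\]
Also $(1+v)^{-1}\le1-v+2v^2$. So one step multiplies $1/L^\pm$ by at most $1-c\kappa L/(8L^\pm)$ in conditional expectation.

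The smaller of $L^\pm$ contributes at least half of $\Psi=1/L^++1/L^-$. Hence one step multiplies $\Psi$ by at most $1-c\kappa/16$ in conditional expectation. Since $\Psi$ starts at $6$ and is always at least $4$, a round lasts more than $k$ steps with probability at most $\frac32(1-c\kappa/16)^k$.

Choose $\nu$ so that, given the past, the length $\tau'$ of a round satisfies $\E e^{\nu\tau'}\le6/5$. Then
\[
\E e^{\nu\tau}\le\sum_{j\ge1}(6/5)^j(3/5)^{j-1}\le5 .
\]

\emph{Exactness.} Within a round, $f=L^++uR$ has increments $\kappa L\big((1-u)D_k^+-uD_k^-\big)$. These have conditional mean zero, so $f$ is a bounded martingale started at $f_0$. At the end of the round, $f=(L^+-R)+3Rf_0$. By optional stopping, in each round and given the past,
\[
P(\text{output }{+1})+f_0\,P(\text{new round})=f_0 .
\]
By induction,
\[
P(\text{output $+1$ within $j$ rounds})+f_0\,P(\text{more than $j$ rounds})=f_0 .
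\]
Letting $j\to\infty$ completes the proof.
\end{proof}

When the procedure stops, the unread pairs again satisfy the hypotheses given the past. Repeating it therefore gives independent signs with mean $m$. By Markov's inequality, the first $k$ signs read more than $(k\log5+t)/\nu$ pairs with probability at most $e^{-t}$.

\subsection{Proof of Lemma \ref{lem:coins}}

The entries $z_i$ are Lipschitz in the parameters. Choose $\eta$ so that Lemma \ref{lem:ratio} applies and $|m_i|\le1/6$ for all $i$.

By greedy coloring, split $\mathcal I$ into a constant number of groups, so that different entries in a group belong to nodes at distance at least $6$. Give each group its own stream. Within a group the sets $\Lambda_s$ are disjoint, and no edge joins two of them.

Fix a group. In every observation of its stream, condition on the true states outside the union of its sets $\Lambda_s$. By the Markov property and the independence of the errors, the vectors $Y_{\Lambda_s}$ are now blocks, and they are independent across nodes and across observations.

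For an entry $i$ at node $s$, cut the blocks at $s$ into consecutive batches of size $J$. From batch $k$, compute $(P_k,Q_k)$ as in Lemma \ref{lem:ratio}, and set $A_k=K(P_k-\hat z_iQ_k)$. Then $\E A_k=m_i\E Q_k$. Apply Lemma \ref{lem:factory} repeatedly, with separate randomness for each $i$.

Under the conditioning, the resulting coins are mutually independent with means $m_i$. This joint law does not depend on the conditioning values, so it is also the unconditional law. Different groups use independent streams. The bound on the number of observations follows from the tail bound above, with $t=\log(3\cdot4^dp/\delta)$, and a union bound over $\mathcal I$. \qed

\section{Proof of Theorem \ref{thm:main} and Its Corollaries}\label{app:main}

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Constants.} First fix $\beta$ as in Section \ref{sec:cal}. By Lemma \ref{lem:analytic}, each of \eqref{eq:F1}, \eqref{eq:F2} and \eqref{eq:F3} is a function of at most $2\cdot4^d$ coordinates of $z$. Each is holomorphic and bounded on a polydisc around $\hat z$, and neither the radius nor the bound depends on $\eta$.

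At $\hat z$ the first two functions have modulus at most $1/2$. In part (b), for $s\in\Cn$, the true value of \eqref{eq:F3} has modulus at most $1-2\gamma_{\min}$. Its fitted value then has modulus at most $1-\gamma_{\min}$, provided that $\eta\le\gamma_{\min}/2$.

Now choose $K$ by Lemma \ref{lem:series}, then $\eta$ by Lemma \ref{lem:coins}, and then the size of the first part of the data by Lemma \ref{lem:pilot}.

\emph{The algorithm with infinite streams.} Condition on an $\eta$-accurate fit. The coins are mutually independent, and they are independent of the $n$ observations in the third part and of their true states. Each use of Lemma \ref{lem:series} reads only unused coins. Its output therefore has the stated mean given those observations, their true states and all earlier outputs.

The calculations of Sections \ref{sec:cal} and \ref{sec:samp} thus apply to each of the $n$ observations independently. The vectors $X^*$, the pairs $(X^*,Y^*)$ and the vectors $Y^\circ$ have exactly the laws required in (a), (b) and (c).

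\emph{Truncation.} Each coin sequence serves $O(n)$ uses of Lemma \ref{lem:series}. Given the past, each use reads a number $J$ of coins with $\E(3/2)^J\le4$. By Markov's inequality and a union bound, there is $L=O(n+\log(p/\delta))$ such that, with probability at least $1-\delta/3$, no sequence is asked for more than $L$ coins. By Lemma \ref{lem:coins}, with probability at least $1-\delta/3$, these coins use $O(n+\log(p/\delta))$ observations.

The actual algorithm cuts the streams at this length. It returns an arbitrary output if it exceeds either limit or if some step is undefined. Except with probability $\delta$, the fit is $\eta$-accurate and the actual algorithm agrees with the one that has infinite streams. This proves the total variation bound.

\emph{Time.} The fit takes time $Np^{O(d^2)}$ and the coins take time $O(Np)$. The Taylor coefficients of degree $j$ in Lemma \ref{lem:series} can be computed from our explicit formulas in time polynomial in $j$. So each use of that lemma takes constant expected time. Only the draws from \eqref{eq:post} remain. \qed

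\subsection{Proof of Corollary \ref{cor:time}}

We may take $\beta$, and hence $\lambda$, as small as we like.

In case (i), omit the singleton terms from Section \ref{sec:samp}, and take $\lambda,\eta<\theta_{\min}$. Then \eqref{eq:post} is a ferromagnetic model with no fields. Such a model can be sampled to total variation error $\delta'$ in time polynomial in $p$ and $\log(1/\delta')$, at any temperature \citep{JS,RW}.

In case (ii), choose $\lambda$ so that $d\tanh(\theta_{\max}+\lambda)<1$. Then \eqref{eq:post} satisfies Dobrushin's condition. By path coupling, the Gibbs sampler reaches error $\delta'$ in $O(p\log(p/\delta'))$ steps \citep[Chapter 15]{LP}.

In both cases, apply Theorem \ref{thm:main} with error $\delta/2$ and take $\delta'=\delta/(2n)$. \qed

\subsection{Proof of Corollary \ref{cor:em}}

Take two admissible parameters $\vartheta$ and $\vartheta+tv$. Let $\rho_{\rm obs}$ and $\rho_{\rm com}$ be the Hellinger affinities between the corresponding laws of $Y$ and of $(X,Y)$. Affinities multiply over independent observations. For any two laws with affinity $\rho$, we have $\rho^2/2\le1-\mathrm{TV}\le\rho$.

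Apply Theorem \ref{thm:main}(b) with $\delta=e^{-n}$ and $N=\lceil C(2n+\log p)\rceil$. An algorithm cannot increase total variation distance, so
\[
\tfrac12\rho_{\rm obs}^{2N}\le\rho_{\rm com}^n+2e^{-n}.
\]
Take logarithms, divide by $n$ and let $n\to\infty$. This gives
\[
-4C\log\rho_{\rm obs}\ge\min(-\log\rho_{\rm com},1).
\]
Both families are smooth and have fixed finite support. So $-\log\rho=t^2v^\top Iv/8+o(t^2)$, where $I$ is the corresponding information matrix. Letting $t\to0$ gives $4CI_{\rm obs}\succeq I_{\rm com}$. Since also $I_{\rm obs}\preceq I_{\rm com}$, the bound on the eigenvalues follows. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Fix a cubic graph of girth above $(d+1)^2$, let $h$ be its number of nodes, and mark one node $o$. Let $G$ consist of $k=p/h$ disjoint copies. By Section \ref{sec:ex}, (A2) holds with $\Cn=V$. Give every edge the weight $\theta_{\min}$ and every node the rates $\gamma^\pm_s=(1-a_{\min})/2$. Only the marked nodes have fields.

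The true and observed laws of one copy are
\[
\mu_m(x)=\mu_0(x)(1+mx_o),\qquad \nu_m(y)=\nu_0(y)\big(1+mg(y)\big).
\]
Here $m=\tanh\theta_o=\E X_o$ ranges over $[0,m_0]$, with $m_0=\tanh\theta_{\max}$, and $g(y)=\E_0[X_o\mid Y=y]$. The rates are positive, so $\max|g|<1$. Hence there is a constant $m_*>1$ for which $\nu_{m_*}$ is still a probability distribution.

\emph{The term $\log p$.} We may assume $N\ge1$. Let $t_j=jm_0/N$ for $0\le j\le N$. Let $l_j$ be the Lagrange weights such that $\sum_jl_jf(t_j)=f(m_*)$ for all polynomials $f$ of degree at most $N$. Then
\[
L:=\sum_j|l_j|\le\sum_j\frac{(m_*N/m_0)^N}{j!\,(N-j)!}\le(2em_*/m_0)^N .
\]
Independently for each copy $i$, choose $j$ with probability $|l_j|/L$, set $m=t_j$, and put $\varepsilon_i=\sign(l_j)$. For a vector $x$, define $\Sigma(x)=\sum_i\varepsilon_ix_{o_i}$, where $o_i$ is the marked node of copy $i$.

For a true draw $X$, the statistic $\Sigma(X)$ is a sum of $k$ independent signs with mean $m_*/L$.

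Now let $X^*$ be the first output of the algorithm. Let $\mathbf y_i$ be the $N$ observations of copy $i$, and let $\bar\nu$ be their marginal law. Since $\nu_m^{\otimes N}(\mathbf y_i)$ is a polynomial of degree at most $N$ in $m$,
\[
r_i:=\E[\varepsilon_i\mid\mathbf y_i]=\frac{\nu_{m_*}^{\otimes N}(\mathbf y_i)}{L\,\bar\nu(\mathbf y_i)} .
\]
So the $r_i$ are independent, lie in $[0,1]$, and have mean $1/L$. Given the data and $X^*$, the $\varepsilon_i$ are independent, and $\Sigma(X^*)$ has conditional mean at most $\sum_ir_i$.

Put $\Delta=(m_*-1)/L$, and consider the event $\Sigma>k(1/L+\Delta/2)$. By Hoeffding's inequality, it has probability at least $1-e^{-k\Delta^2/8}$ for $X$. For $X^*$, apply the inequality to $\sum_ir_i$ and then to $\Sigma(X^*)$ given the data and $X^*$, each time with deviation $k\Delta/4$. The event then has probability at most $2e^{-k\Delta^2/32}$.

The algorithm has error at most $1/4$ for every choice of the fields. Hence $1-3e^{-k\Delta^2/32}\le1/4$, so $k\Delta^2\le32\log4$. With the bound on $L$, this gives $N\ge c\log p$ for large $p$.

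\emph{The term $n$.} If $n<64/m_0^2$, the previous bound suffices. Otherwise compare $m=0$ with $m=8/\sqrt n$ in one copy, with the other copies held fixed. By Hoeffding's inequality, the two error-free samples of size $n$ are at total variation distance at least $1-2e^{-8}$. So the two laws of the input are at distance at least $1/2-2e^{-8}>0.49$.

Their Kullback--Leibler divergence is at most $N\chi^2(\nu_m\|\nu_0)\le64N/n$. Pinsker's inequality gives $32N/n\ge0.49^2$. Combining the two bounds proves the theorem. \qed

\end{appendices}

\end{document}
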